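\documentclass[10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}

\newcommand{\pmin}{p_{\min}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dfr}{d_{\mathrm{frac}}}

\begin{document}

\title{Folding Bounds on the Minimum Pseudo-Weight of Linear Block Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tree bound $M$ is a lower bound on the minimum Gaussian
pseudo-weight of a parity-check matrix with minimum column weight
$\gamma \geq 2$ and girth $g \geq 6$. We show that the minimum
pseudo-weight either equals the minimum Hamming distance or reaches
a threshold larger than $M$. The threshold is $\gamma+2$ in place of
$\gamma+1$ for $g=6$, and $3M/2$ whenever $4$ divides $g$. It is best
possible for $g=6$ and $g=8$. As a consequence, the optimal bound in
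terms of $\gamma$ and $g$ alone is the least order of a graph with
minimum degree at least $\gamma$ and girth at least $g/2$, provided
that $g=12$ and $\gamma \geq 3$, or $g \in \{16,24\}$ and $\gamma$ is
large. The method also gives a gap in the pseudo-weight spectrum and
an improvement of the fractional distance bound.
\end{abstract}

\section{Introduction}

The linear programming (LP) decoder of Feldman~\cite{Fel03} optimizes
over the fundamental polytope of Koetter and Vontobel~\cite{KV03}.
On the additive white Gaussian noise (AWGN) channel at high
signal-to-noise ratio, its error probability is governed by the
minimum pseudo-weight $\pmin$. This number is at most the minimum
Hamming distance $\dmin$, and it can be much smaller.

Chaichanavong and Siegel~\cite{CS05} proved that
$\pmin \geq \gamma+1$ if every column has weight at least $\gamma$ and
the Tanner graph has no cycle of length four. Kelley, Sridhara, Xu,
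and Rosenthal~\cite{KSXR04,KS07} showed that, for every girth
$g \geq 6$, Tanner's tree bound $M$ on $\dmin$~\cite{Tan81} is also a
bound on $\pmin$. Xia and Fu~\cite{XF08} then showed that only
multiples of codewords can have pseudo-weight exactly $M$. To our
knowledge these are the best general results in terms of column weight
and girth. They do not say how far $\pmin$ lies above $M$ when
$\dmin > M$.

In Section~\ref{Sec:bounds} we prove that, for $\gamma \geq 2$ and
$g \geq 6$,
$$
\pmin \geq \min\{\dmin,\, M+\sigma\}, \quad
\sigma = \sum_{k=0}^{\lfloor g/4 \rfloor -1} (\gamma-1)^k .
$$
Thus the pseudo-weight can fall short of the Hamming distance only at
or above $M+\sigma$. For $g=6$ and $g=8$, examples show that this
threshold cannot be raised. Whatever the value of $\dmin$, every
generator of the fundamental cone with pseudo-weight below
$M+2\sigma/3$ is a multiple of a codeword. We then replace $\dmin$ by
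the order of an extremal graph, which gives a bound that depends only
on $\gamma$ and $g$ and is optimal in many cases. For example, for
$\gamma=3$ and $g=18$ it raises the tree bound from $46$ to the
optimal value $58$. Finally, we give a threshold that is computed by
linear programming and needs no assumption on the girth.

All of these bounds come from one operation, which folds each
coordinate of a pseudo-codeword about $1/2$. The folded vector is
again a pseudo-codeword, and this leads to an inequality with $\pmin$
on both sides.

\section{Linear Programming Decoding}

Let $H$ be a binary parity-check matrix with $n$ columns, none of them
zero. We regard codewords as $0$-$1$ vectors in $\mathbb{R}^n$ and
call the support of a row a \emph{check}. For a nonnegative vector
$x$, write $x(c) = \sum_{i \in c} x_i$ and $|x| = \sum_{i} x_i$.

The \emph{fundamental polytope} $P$ consists of all $x \in [0,1]^n$
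such that
\begin{equation} \label{eq:polytope}
\sum_{i \in V} (1-x_i) + \sum_{i \in c \setminus V} x_i \geq 1
\end{equation}
for every check $c$ and every $V \subseteq c$ of odd
size~\cite{Fel03,KV03}. The inequalities that are active at the origin
define the \emph{fundamental cone} $K$. It consists of all $x \geq 0$
such that
\begin{equation} \label{eq:cone}
x_i \leq x(c \setminus \{i\})
\end{equation}
for every check $c$ and every $i \in c$.

Every nonzero vector of $K$ has a largest positive multiple that lies
in $P$. We call this multiple \emph{normalized}. A normalized vector
$x$ either has a coordinate equal to $1$ or
satisfies~(\ref{eq:polytope}) with equality for some $c$ and $V$ with
$|V| \geq 3$. In both cases, some coordinate of $x$ is at least $2/3$
and some check has $x(c) \geq 2$.

\section{Pseudo-Weight on the AWGN Channel}

The \emph{pseudo-weight} of a nonzero $x \in K$ is
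$$
p(x) = |x|^2 / \|x\|^2 ,
$$
where $\|\cdot\|$ is the Euclidean norm~\cite{KV03}. Its minimum is
denoted by $\pmin$. A minimum over an empty set is taken to be
infinite. The pseudo-weight of a codeword is its Hamming weight, so
$\pmin \leq \dmin$.

A \emph{generator} is a nonzero vector on an extreme ray of $K$. If
$K \neq \{0\}$, then $\pmin$ is attained at a
generator~\cite[Proposition~1]{CS05}. We call a generator
\emph{fractional} if it is not a multiple of a codeword.

The \emph{fold} of a vector $x \in P$ is the vector $z$ with
$$
z_i = \min\{x_i,\, 1-x_i\}.
$$
Since $x_i(1-x_i) = z_i(1-z_i)$, we have
\begin{equation} \label{eq:identity}
|x| - \|x\|^2 = |z| - \|z\|^2 .
\end{equation}
If rounding $x$ gives a codeword, then folding is an instance of the
symmetry of $P$ found by Feldman~\cite{Fel03}. We will use it when
rounding does not give a codeword.

\section{Bounds on Minimum Pseudo-Weight}
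\label{Sec:bounds}

The column weight bound of~\cite{CS05} and the tree bound
of~\cite{KS07} are both proved by showing that $|x| \geq M x_i$ for all
$x \in K$ and all $i$. The equality case in~\cite{XF08} starts from
the same inequality. Stronger bounds for a given matrix can be
computed from the relaxations in~\cite{VK04,CS05}. We will also keep
track of the sum of $x$ over a check, and apply the resulting
inequality to both $x$ and its fold.

Three propositions are needed. The first one is proved in the
appendix.

\begin{Pro} \label{Pro:fold}
Let $x$ be a normalized fractional generator and let $z$ be its fold.
Then $z \in K$. Moreover, there is a check $c$ with $z(c) \geq 1$ that
contains an index $i$ with $x_i > 1/2$.
\end{Pro}

\begin{Pro} \label{Pro:threshold}
Let $T>0$. Suppose that every normalized fractional generator $x$ with
$p(x)<T$ and its fold $z$ satisfy
\begin{equation} \label{eq:masses}
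|x| \geq 2T/3, \qquad |x|+|z| \geq T .
\end{equation}
Then the following hold.
\begin{itemize}
\item[(a)] $\pmin \geq \min\{\dmin, T\}$.
\item[(b)] If $\dmin < T$, then every fractional generator $x$
satisfies
$$
p(x) \geq \frac{4T\dmin}{3\dmin+T} > \dmin .
$$
\end{itemize}
\end{Pro}

\begin{IEEEproof}
Let $x$ be a normalized fractional generator with $p(x)<T$. Put
$m=|x|$ and $\delta = T-m$. The coordinates of $x$ are at most $1$, so
$m \leq p(x)$ and $\delta>0$. By~(\ref{eq:masses}), $\delta \leq m/2$
and $\delta \leq |z|$. We claim that
$$
|z| - \|z\|^2 \geq \delta - \delta^2/\pmin .
$$
The function $s - s^2/\pmin$ increases up to $s = \pmin/2$, where it
takes its maximum $\pmin/4$. If $|z| \leq \pmin/2$, the claim holds
because $z \in K$ gives $\|z\|^2 \leq |z|^2/\pmin$. If
$|z| > \pmin/2$, it holds because $z_i \leq 1/2$ gives
$|z|-\|z\|^2 \geq |z|/2 > \pmin/4$.

From the claim, (\ref{eq:identity}), and $m+\delta=T$,
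$$
\|x\|^2 \leq m - \delta + \frac{\delta^2}{\pmin}
= \frac{m^2}{T} + \delta^2\left(\frac{1}{\pmin} - \frac{1}{T}\right).
$$
The last factor is positive and $\delta^2 \leq m^2/4$. Hence
\begin{equation} \label{eq:recursion}
\frac{4}{p(x)} \leq \frac{3}{T} + \frac{1}{\pmin}.
\end{equation}

Suppose that $\pmin<T$. If a fractional generator attained $\pmin$,
then~(\ref{eq:recursion}) would give $\pmin \geq T$. So a codeword
attains it and $\pmin=\dmin$, which proves~(a). If $\dmin<T$, then
$\pmin=\dmin$, and~(\ref{eq:recursion}) gives~(b) whenever $p(x)<T$.
The bound in~(b) is less than $T$, so it holds for the other
fractional generators too.
\end{IEEEproof}

\begin{Pro} \label{Pro:local}
Let $\sigma>0$ and $\rho \geq 0$. Suppose that
\begin{equation} \label{eq:local}
|y| \geq \sigma\, y(c) + \rho\, y_i
\end{equation}
for every $y \in K$, every check $c$, and every $i \in c$. Then (a)
and (b) of Proposition~\ref{Pro:threshold} hold with $T=3\sigma+\rho$.
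\end{Pro}

\begin{IEEEproof}
Put $M = 2\sigma+\rho$, so that $T=M+\sigma$. Every index lies in a
check, so (\ref{eq:cone}) and~(\ref{eq:local}) give
\begin{equation} \label{eq:max}
|y| \geq M y_i \quad \mbox{for all $y \in K$ and all $i$}.
\end{equation}
Let $x$ be a normalized fractional generator with $p(x)<T$, and let
$z$ be its fold. We must verify~(\ref{eq:masses}).

Let $c'$ be a check given by Proposition~\ref{Pro:fold}, and let
$t \leq 1/2$ be the maximum of $z$ on $c'$. Define
$y_i = \min\{z_i,t\}$. The function $\min\{\cdot,t\}$ is nondecreasing
and subadditive on $[0,\infty)$, so $y \in K$. Since $y$ agrees with
$z$ on $c'$, (\ref{eq:local}) gives
\begin{equation} \label{eq:zbound}
|z| \geq |y| \geq \sigma + \rho t .
\end{equation}

We first show that
\begin{equation} \label{eq:tbound}
(M+2\sigma)\,t > \sigma .
\end{equation}
Put $\Delta = (1-t)(\sigma+\rho t)$. The function $s(1-s)$ increases on
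$[0,1/2]$, so (\ref{eq:identity}) and~(\ref{eq:zbound}) give
$$
|x| - \|x\|^2 \geq \sum_i y_i(1-y_i) \geq (1-t)|y| \geq \Delta .
$$
The check $c'$ contains an index with $x_i = 1-z_i \geq 1-t$.
By~(\ref{eq:max}) and $t \leq 1/2$, we have
$|x| \geq M(1-t) \geq 2\Delta$. Since $s^2/(s-\Delta)$ increases for
$s \geq 2\Delta$,
\begin{eqnarray*}
p(x) & \geq & \frac{|x|^2}{|x|-\Delta}
\;\geq\; \frac{(1-t)M^2}{M-\sigma-\rho t} \\
& = & T + \sigma\,\frac{\sigma-(M+2\sigma)t}{M-\sigma-\rho t}.
\end{eqnarray*}
The denominator is at least $M/2$, so $p(x)<T$
implies~(\ref{eq:tbound}).

As $x$ is normalized, one of two cases occurs.

Case 1: $x_i=1$ for some $i$. Then $|x| \geq M \geq 2T/3$
by~(\ref{eq:max}), and $|z| \geq \sigma$ by~(\ref{eq:zbound}). This
gives~(\ref{eq:masses}).

Case 2: equality holds in~(\ref{eq:polytope}) for some $c$ and $V$
with $|V| \geq 3$. Let $u_i = 1-x_i$ for $i \in V$ and $u_i=x_i$ for
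$i \in c \setminus V$. These numbers sum to $1$, and
$z_i = \min\{u_i,1-u_i\}$ on $c$. Let
$\alpha = \min_{i \in V} u_i \leq 1/3$. Since $x(c) \geq 2$,
(\ref{eq:local}) gives
$$
|x| \geq 2\sigma + \rho(1-\alpha) \geq 2T/3 .
$$
It remains to show that $|z| \geq \sigma+\rho\alpha$. If
$\alpha \leq t$, this follows from~(\ref{eq:zbound}). If every $u_i$ is
at most $1/2$, then $z=u$ on $c$, and it follows
from~(\ref{eq:local}). Otherwise $\alpha>t$ and $u_j>1/2$ for some
$j \in c$. The set $V \setminus \{j\}$ has at least two elements, so
$$
z_j = 1-u_j = \sum_{i \in c \setminus \{j\}} u_i \geq 2\alpha .
$$
By~(\ref{eq:max}) and~(\ref{eq:tbound}),
$$
|z| \geq 2M\alpha = (M+2\sigma)\alpha + \rho\alpha
> \sigma+\rho\alpha .
$$
\end{IEEEproof}

\subsection{Bound from Column Weight and Girth}

Let $\gamma \geq 2$, let $g \geq 6$ be even, and put
$r = \lfloor g/4 \rfloor$. Define
$$
\sigma = \sum_{k=0}^{r-1} (\gamma-1)^k, \qquad
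\rho = \begin{cases}
0, & g=4r,\\
(\gamma-1)^r, & g=4r+2.
\end{cases}
$$
In this notation the tree bound is $M = 2\sigma+\rho$. For
$g=6,8,10,12$, the threshold $M+\sigma$ equals $\gamma+2$, $3\gamma$,
$\gamma^2+\gamma+1$, and $3(\gamma^2-\gamma+1)$, respectively.

\begin{Thm} \label{Thm:main}
Suppose that every column of $H$ has weight at least $\gamma$ and that
the Tanner graph has girth at least $g$. Then
$$
\pmin \geq \min\{\dmin,\, M+\sigma\}.
$$
Every fractional generator $x$ has $p(x) \geq M + 2\sigma/3$. If
$\dmin < M+\sigma$, it also has $p(x) > \dmin$.
\end{Thm}

\begin{IEEEproof}
We verify~(\ref{eq:local}) by the tree enumeration
of~\cite{Tan81,KS07}, with the check $c$ as the root. Let $y \in K$.
Consider the non-backtracking walks in the Tanner graph that start at
$c$ and end at a variable node, and give a walk ending at $j$ the
weight $y_j$. Such a walk can be continued through at least $\gamma-1$
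checks. By~(\ref{eq:cone}), its extensions by two edges have total
weight at least $(\gamma-1)y_j$. Hence the walks of length $2k+1$ have
total weight at least $(\gamma-1)^k y(c)$, and those of length at most
$2r-1$ have total weight at least $\sigma y(c)$.

The union of two distinct non-backtracking walks with the same
endpoints contains a cycle no longer than their combined length. Since
$4r-2<g$, the walks of length at most $2r-1$ end at distinct nodes.
This proves~(\ref{eq:local}) for $g=4r$.

If $g=4r+2$, add the walks of length $2r+1$ whose first step is to
$i$. Their total weight is at least $\rho y_i$. One of these and a
shorter walk have combined length at most $4r<g$. Two of these have
combined length $4r$ once their common first edge is removed. So all
the endpoints are still distinct, and~(\ref{eq:local}) holds.

Proposition~\ref{Pro:local} now gives the first and last assertions.
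The middle one follows from the first if $\dmin \geq M+\sigma$.
Otherwise we use~(b), whose bound increases with $\dmin$. Since
$\dmin \geq M$ by~(\ref{eq:max}), and $M \geq 2\sigma$,
$$
p(x) \geq \frac{4M(M+\sigma)}{4M+\sigma}
= M + \frac{3\sigma M}{4M+\sigma} \geq M + \frac{2\sigma}{3}.
$$
\end{IEEEproof}

For $g=6$ and $g=8$, the threshold is best possible for every
$\gamma \geq 2$. In the two examples below, the variables are the
vertices of a graph and each edge is a check of size two.

For $g=6$, take the complete graph on $\gamma+2$ vertices and replace
the edges of one triangle by a single check of size three. For $g=8$,
take three disjoint stars with $\gamma-1$ leaves each. Join every leaf
of the first star to every leaf of the other two, and add a check
consisting of the three centers. This graph has no triangle and no two
centers have a common neighbor, so the Tanner graph has girth at least
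$8$.

Each example has $M+\sigma$ columns and minimum column weight
$\gamma$. The checks of size two force all coordinates to be equal, so
$K$ is the ray of the all-ones vector. The check of size three
prevents this vector from being a codeword. Now take the direct sum
with the matrix of the complete bipartite graph on $N+N$ vertices,
where $N$ is large. The result has $\pmin = M+\sigma$ and $\dmin=2N$.

We note some consequences and variants.
\begin{itemize}
\item If $\dmin<M+\sigma$, the generators of least pseudo-weight are
multiples of minimum weight codewords. This is the condition under
which LP decoding is asymptotically as good as maximum likelihood
decoding at high signal-to-noise ratio~\cite{XF08}. Xia and Fu
established it for $\dmin=M$.

\item If $4$ divides $g$ and $\dmin=M$, then every fractional
generator has pseudo-weight at least $4\dmin/3$. This applies to the
$LU(3,q)$ codes and the generalized polygon codes listed
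in~\cite[Examples~2 and~3]{XF08}.

\item Suppose, in place of the girth condition, that any two columns
share at most $\lambda \geq 1$ ones. Summing over the checks that
contain $i$ gives
$\lambda(|y|-y_i) \geq y(c)+(\gamma-2)y_i$ for $y \in K$ and
$i \in c$. Proposition~\ref{Pro:local} then yields
$$
\pmin \geq \min\{\dmin,\, 1+(\gamma+1)/\lambda\}.
$$
The corresponding bound in~\cite[Theorem~3]{XF08} is
$1+\gamma/\lambda$.
\end{itemize}

\subsection{Bound from Cages}

Let $n(\gamma,h)$ be the least number of vertices of a graph with
minimum degree at least $\gamma$ and girth at least $h$. The Moore
bound states that $n(\gamma,g/2) \geq M$. For $\gamma \geq 3$, equality
is possible only if $g/2 \in \{3,4,5,6,8,12\}$~\cite{EJ13}. The next
theorem improves the tree bound whenever equality fails.

\begin{Thm} \label{Thm:cage}
Under the hypotheses of Theorem~\ref{Thm:main},
$$
\pmin \geq \min\{n(\gamma,g/2),\, M+\sigma\}.
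$$
If $n(\gamma,g/2) \leq M+\sigma$, then the least value of $\pmin$ over
all such matrices is exactly $n(\gamma,g/2)$. This condition holds for
$g=12$ and all $\gamma \geq 3$, and for $g \in \{16,24\}$ and all
sufficiently large $\gamma$.
\end{Thm}

\begin{IEEEproof}
If $\pmin<M+\sigma$, Theorem~\ref{Thm:main} gives a codeword of weight
$\pmin$. By~(\ref{eq:local}), no check contains three of its ones.
Hence the checks that meet its support are the edges of a graph on the
support. This graph has minimum degree at least $\gamma$ and girth at
least $g/2$, so $\pmin \geq n(\gamma,g/2)$.

Conversely, use the edges of a smallest such graph as checks. The
hypotheses are satisfied, and the all-ones vector is a codeword of
weight $n(\gamma,g/2)$.

Let $g=12$ and $\gamma \geq 3$. There is a prime power $q$ with
$\gamma \leq q \leq 3(\gamma-1)/2$. This is checked directly for
$\gamma<25$, and for $\gamma \geq 25$ there is a prime between
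$\gamma$ and $6\gamma/5$~\cite{Nag52}. Choose
$A \subseteq \mathbb{F}_q$ of size $\gamma$. Take two copies of
$A \times \mathbb{F}_q$, and join $(a,b)$ in the first to $(a',b')$ in
the second if $b = aa'+b'$. This bipartite graph is $\gamma$-regular,
and it has no cycle of length four because two points lie on at most
one line. Its order is $2\gamma q \leq 3\gamma(\gamma-1) < M+\sigma$.

For $g=16$ or $g=24$, let $q$ be the least prime power with
$q \geq \gamma-1$. The incidence graph of a generalized quadrangle or
hexagon of order $q$ has degree $q+1$, girth $g/2$, and
$2(1+q+\cdots+q^{r-1})$ vertices~\cite{EJ13}. Since $q/\gamma \to 1$,
this number is $(1+o(1))M$, while $M+\sigma=3M/2$.
\end{IEEEproof}

A smallest regular graph of given degree and girth is called a cage,
and its order increases with the girth~\cite{EJ13}. In a graph of
minimum degree at least $\gamma$ and girth at least $g/2$, a vertex of
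degree above $\gamma$ adds a branch to the Moore count. The order is
then at least $M+\sigma$ if $g/2$ is odd, and at least
$M+(\sigma-1)/(\gamma-1)$ if $g/2$ is even. Below these values, lower
bounds for cages therefore apply to $n(\gamma,g/2)$.

The cage orders listed in~\cite{EJ13} give Table~\ref{Tbl:cages}, in
which every new bound is attained. Garbe~\cite{Gar26} proved that, as
$\gamma \to \infty$, cages of girth $7$ and $11$ exceed the Moore bound
by at least $(1-o(1))\gamma/8$ and $\Omega(\gamma^{3/5})$ vertices,
respectively. By Theorem~\ref{Thm:cage}, the same lower bounds hold
for $\pmin-M$ when $g=14$ and $g=22$.

\begin{table}[ht]
\caption{Optimal lower bounds on the minimum pseudo-weight for given
column weight and girth}
\label{Tbl:cages}
\begin{center}
\begin{tabular}{|c|c|c|c|c|} \hline
$\gamma$ & $g$ & tree bound $M$ & $M+\sigma$ & new bound\\ \hline
3 & 14 & 22 & 29 & 24\\
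3 & 18 & 46 & 61 & 58\\
3 & 20 & 62 & 93 & 70\\
3 & 22 & 94 & 125 & 112\\
4 & 10 & 17 & 21 & 19\\
5 & 10 & 26 & 31 & 30\\
6 & 10 & 37 & 43 & 40\\
7 & 12 & 86 & 129 & 90\\ \hline
\end{tabular}
\end{center}
\end{table}

We do not know whether $\pmin \geq n(\gamma,g/2)$ for all $\gamma$ and
$g$, or whether the threshold in Theorem~\ref{Thm:main} is best
possible in general for $g \geq 10$.

\subsection{Relaxation Bound}

Assume that $K \neq \{0\}$. The \emph{fractional distance} $\dfr$ is
the minimum of $|x|$ over the nonzero vertices of $P$. It can be
computed by linear programming~\cite{Fel03}, and it is known that
$\pmin \geq \dfr$~\cite{VK05}. For each check $c$, consider the linear
program
\begin{center}
\fbox{\begin{tabular}{ll}
maximize & $x(c)$\\
subject to & $x \in K$, \ $|x| = 1$.
\end{tabular}}
\end{center}
Let $\beta$ be the largest of the optimal values.

\begin{Thm} \label{Thm:lp}
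For every $H$ with no zero column and $K \neq \{0\}$, (a) and (b) of
Proposition~\ref{Pro:threshold} hold with $T = \dfr + 1/\beta$. In
particular,
$$
\pmin \geq \min\{\dmin,\, \dfr + 1/\beta\}.
$$
\end{Thm}

\begin{IEEEproof}
Let $x$ be a normalized fractional generator with fold $z$. Then $x$
lies on a face of $P$ that does not contain the origin. It is thus a
convex combination of nonzero vertices, and $|x| \geq \dfr$. Some check
has $x(c) \geq 2$, so also $|x| \geq 2/\beta$. Together these give
$3|x|/2 \geq T$. By Proposition~\ref{Pro:fold}, $|z| \geq 1/\beta$.
Hence~(\ref{eq:masses}) holds.
\end{IEEEproof}

Under the hypotheses of Theorem~\ref{Thm:main}, (\ref{eq:local}) shows
that $1/\beta \geq \sigma$. As an illustration, the $[155,64,20]$ code
of~\cite{TSF01} has column weight $3$ and girth $8$, so
$1/\beta \geq 3$. With the numerical value $\dfr \approx 8.35$
reported in~\cite{CCV11}, which we have not recomputed,
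Theorem~\ref{Thm:lp} gives $\pmin > 11.3$. For this code the
second-order bound of~\cite{CS05} is $9.7$, and the bound
of~\cite{VK04} is $10.8$.

\appendix[Proof of Proposition~\ref{Pro:fold}]

We begin with a lemma that applies to every point of the polytope.

\begin{Lem} \label{Lem:fold}
Let $x \in P$, let $z$ be its fold, and let
$S = \{i \mid x_i > 1/2\}$. Then $z \in K$, and $z(c) \geq 1$ for every
check $c$ such that $|S \cap c|$ is odd.
\end{Lem}

\begin{IEEEproof}
Fix a check $c$ and $i \in c$. If $|S \cap c|$ is odd,
then~(\ref{eq:polytope}) with $V = S \cap c$ reads $z(c) \geq 1$. Since
$z_i \leq 1/2$, this implies $z_i \leq z(c \setminus \{i\})$. If
$|S \cap c|$ is even, let $V$ be the symmetric difference of
$S \cap c$ and $\{i\}$. Then~(\ref{eq:polytope}) reads
$(1-z_i) + z(c \setminus \{i\}) \geq 1$, which is~(\ref{eq:cone})
for $z$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Pro:fold}]
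The set $S$ is nonempty because $x$ is normalized. Let $w$ be its
indicator vector. By Lemma~\ref{Lem:fold}, it suffices to show that $w$
is not a codeword.

Suppose that it is, so that $w \in K$. We show that every inequality
of $K$ that is active at $x$ is active at $w$. If $x_i=0$, then
$w_i=0$. Next suppose that $x_i = x(c \setminus \{i\})$. Since
$x_i \leq 1$, the set $c \setminus \{i\}$ contains at most one element
of $S$. Thus $w_i$ and $w(c \setminus \{i\})$ both lie in $\{0,1\}$.
Their sum is even, so they are equal.

It follows that $w$ lies in the smallest face of $K$ that contains
$x$. This face is the ray through $x$. Hence $x$ is a multiple of the
codeword $w$, contrary to the assumption that $x$ is fractional.
\end{IEEEproof}

\end{document}
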